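\documentclass[twoside,twocolumn]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{question}{Question}
\newtheorem*{itheorem}{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{LP Tightness on Stable Potts Models via Cost Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard LP relaxation for MAP inference in Ferromagnetic Potts
Models is tight on $(2,1)$-stable instances \citep{LSV18}. We give a
short, direct proof of this theorem that needs no rounding algorithm.
Divide the cost of the MAP solution among the vertices, splitting each
cut edge equally between its endpoints. Halving the edges that leave a
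set shows that no set of vertices is overcharged, and integrating this
inequality over the level sets of a fractional solution proves the
theorem. The same argument shows tightness on $(r,1)$-stable instances
with Potts potentials of order at most $r$.
\end{abstract}

\section{INTRODUCTION}
MAP inference is hard in the worst case, yet linear programming (LP)
relaxations and local search solve many instances from computer vision
almost exactly. One way to account for this is to find a natural property
of the input under which these algorithms cannot fail. The more directly
the property leads to the guarantee, the better the explanation.

We consider the \emph{Ferromagnetic Potts Model}. An instance consists of
a graph $G=(V,E)$, labels $L=\{1,\dots,k\}$, node costs
$c(u,i)\in\mathbb{R}$, and edge weights $w(u,v)\ge0$. A labeling
$f:V\to L$ \emph{cuts} the edges whose endpoints it labels differently.
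Writing $E_f$ for the set of these edges, a MAP solution is a minimizer
of
\begin{equation}\label{eq:energy}
Q(f)=\sum_{u\in V}c(u,f(u))+\sum_{(u,v)\in E_f}w(u,v).
\end{equation}
This NP-hard problem is also called \textsc{Uniform Metric Labeling}
\citep{KT02}.

Following \citet{BL12}, an instance is called \emph{stable} if its optimal
solution survives bounded multiplicative changes to the weights.
\citet{LSV18} proved that the standard LP relaxation is tight whenever
the optimum survives decreases by factors of up to two. Their proof moves
a fractional optimum close to the MAP solution, rounds it with a
purpose-built randomized algorithm, and derives a contradiction from four
probability estimates. None of this appears in the statement, which
suggests the following question.

\begin{question}
Can the tightness of the LP be read directly from the definition of
stability?
\end{question}

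\paragraph{Our Results.}
We show that it can. Our main contribution is a new proof of the
following result (Theorem~\ref{thm:lp}).

\begin{itheorem}[\citealp{LSV18}]
The MAP solution of a $(2,1)$-stable instance is the only optimal
solution of the LP relaxation.
\end{itheorem}

The proof occupies Section~\ref{sec:lp}. It writes down a certificate of
optimality with one number per vertex, namely that vertex's share of the
optimal cost. Checking the certificate takes one use of stability and one
integral. The proof also explains the constant: it is $2$ because an edge
has two endpoints to share its cost. With $r$ endpoints the constant
becomes $r$ (Theorem~\ref{thm:hyper}).

The same paper has a companion result for local search
(Theorem~\ref{thm:exp}).

\begin{itheorem}[\citealp{LSV18}]
The output of $\alpha$-expansion on a $(1,2,S)$-weakly-stable instance
agrees with the MAP solution on $S$.
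\end{itheorem}

We include a short proof in Section~\ref{sec:exp}, so that both theorems
are obtained here from the definitions alone. That argument is not new.
It is the analysis of \citet{BVZ01} in our notation.

\section{RELATED WORK}
\citet{MMV14} showed that a relaxation of a graph partitioning problem is
exact on stable instances if it has a rounding scheme that controls both
the probability of cutting an edge and the probability of not cutting it.
\citet{AMM17} observed that it suffices to round points that are
$\varepsilon$-close to integral, and applied this to \textsc{Minimum
Multiway Cut}. \citet{LSV18} adapted that method to handle node costs.

Later work strengthened the tightness theorem. \citet{LSV19} apply it to
stable blocks of an instance. \citet{LRSV21} show that stability against
expansion moves is enough, and prove a curvature bound both by rounding
and by duality. \citet{LSV21} show that every local minimum of
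$\alpha$-expansion solves the LP of a perturbed instance. The last two
papers describe their tightness proofs as similar to the analysis of
2018.

Our proof draws on two classical ideas. First, the LP objective is a sum
of Lov\'asz extensions \citep{Lov83}, and hence an integral over level
sets. This view of metric labeling is developed by \citet{CE11}, and the
same level sets drive the rounding algorithms of \citet{KT02} and
\citet{LSV18}. Second, cost shares that overcharge no set give a lower
bound on the cost of every fractional partition. This is weak duality, in
the form of the easy half of the Bondareva--Shapley theorem
\citep{Bon63,Sha67}. We verify both facts in line
\eqref{eq:chain} below. Dual certificates for metric labeling also appear
in \citet{KT07}, where they are computed by maximum flows.

What we add is Lemma~\ref{lem:shares}, which says that stability makes
equal splitting of the cut edges a valid certificate. The key is the
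choice of perturbation. \citet{LSV18} fix one perturbation, which halves
the edges that the MAP solution leaves uncut, and then need separate
estimates for cut and uncut edges. We let the perturbation depend on the
set being tested, and halve its boundary. The resulting inequality does
not mention the LP, and it applies as it stands to the level sets of any
feasible point. This removes the reduction to $\varepsilon$-close points,
the convexity step, the rounding algorithm, and the four probability
estimates with their case analysis.

\section{BACKGROUND}
For $A\subseteq V$, let $\partial A$ be the set of edges with exactly one
endpoint in $A$, and let $w(\partial A)$ be their total weight. Let
$Q_A(f)$ be the part of \eqref{eq:energy} that involves $A$: the node
costs on $A$, plus the weights of the cut edges with at least one
endpoint in $A$. If $f$ and $h$ agree outside $A$, the other terms cancel,
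so
\begin{equation}\label{eq:local}
Q(h)-Q(f)=Q_A(h)-Q_A(f).
\end{equation}

\subsection{\texorpdfstring{$\alpha$}{Alpha}-expansion}
\begin{definition}[Expansion move]
For $A\subseteq V$ and $i\in L$, the labeling $f^{A\to i}$ equals $i$ on
$A$ and equals $f$ elsewhere. Labelings of this form are the
\emph{expansions} of $f$.
\end{definition}
The $\alpha$-expansion algorithm \citep{BVZ01} keeps replacing its
current labeling by a cheaper expansion, and stops when there is none.

\subsection{LP Relaxation}
A \emph{fractional labeling} $x$ assigns to each vertex $u$ a probability
vector $x_u$ on $L$. The LP relaxation minimizes
\begin{equation}\label{eq:lp}
Q(x)=\sum_{u,i}c(u,i)x_u(i)+\sum_{(u,v)\in E}w(u,v)d(u,v)
\end{equation}
over fractional labelings, where
\[
d(u,v)=\frac12\sum_{i\in L}|x_u(i)-x_v(i)|.
\]
A labeling $f$ corresponds to the point $x^f$ with $x^f_u(f(u))=1$ for
all $u$, and $Q(x^f)=Q(f)$.

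\subsection{Stability}
The definitions are those of \citet{LSV18}. A
\emph{$(\beta,\gamma)$-perturbation} of $w$ is a weight function $w'$
with $w/\beta\le w'\le\gamma w$ on every edge. We write $Q'$ and $Q'_A$
for the objectives with weights $w'$ and the original node costs.

\begin{definition}[Stable, weakly stable]
Let $g$ be an optimal labeling and $S\subseteq V$. The instance is
\emph{$(\beta,\gamma,S)$-weakly-stable} if $Q'(h)>Q'(g)$ for every
$(\beta,\gamma)$-perturbation and every labeling $h$ that differs from
$g$ somewhere on $S$. It is \emph{$(\beta,\gamma)$-stable} if this holds
with $S=V$.
\end{definition}

\section{LP RELAXATION AND (2,1)-STABLE INSTANCES}\label{sec:lp}
We begin by dividing the cost of the optimal labeling $g$ among the
vertices. Each vertex pays its own node cost and half of each cut edge
incident to it:
\[
p(u)=c(u,g(u))+\frac12\sum_{v:\,(u,v)\in E_g}w(u,v).
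\]
Write $p(A)=\sum_{u\in A}p(u)$, so that $p(V)=Q(g)$. Under the same rule,
a set $A$ that formed the class of label $i$ would pay
\[
C_i(A)=\sum_{u\in A}c(u,i)+\frac12\,w(\partial A).
\]
On a stable instance, this is never less than what $A$ pays now.

\begin{lemma}[No set is overcharged]\label{lem:shares}
On a $(2,1)$-stable instance, $C_i(A)\ge p(A)$ for all $A\subseteq V$ and
$i\in L$. The inequality is strict if $g(u)\ne i$ for some $u\in A$.
\end{lemma}
\begin{proof}
Halve the weights on $\partial A$. This is a $(2,1)$-perturbation, and
$Q'_A(g)=p(A)$, since both sides count the cut edges inside $A$ at full
weight and those in $\partial A$ at half weight. The labeling
$h=g^{A\to i}$ cuts no edge inside $A$, so $Q'_A(h)\le C_i(A)$. By
\eqref{eq:local},
\[
C_i(A)-p(A)\ge Q'(h)-Q'(g).
\]
The right side is zero if $h=g$, and is positive otherwise by stability.
\end{proof}

\begin{theorem}\label{thm:lp}
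Let $g$ be the optimal labeling of a $(2,1)$-stable instance. Then
$Q(x)>Q(g)$ for every fractional labeling $x\ne x^g$. In particular, the
LP \eqref{eq:lp} is tight and $x^g$ is its unique optimum.
\end{theorem}
\begin{proof}
For $t\in[0,1]$, let $A_{i,t}=\{u:x_u(i)>t\}$. A vertex $u$ lies in
$A_{i,t}$ for an interval of $t$ of length $x_u(i)$. An edge $(u,v)$ lies
in $\partial A_{i,t}$ for an interval of length $|x_u(i)-x_v(i)|$.
Therefore
\begin{equation}\label{eq:chain}
\begin{split}
Q(x)&=\sum_{i}\int_0^1C_i(A_{i,t})\,dt\\
&>\sum_{i}\int_0^1p(A_{i,t})\,dt\\
&=\sum_{u}p(u)\sum_{i}x_u(i)=Q(g).
\end{split}
\end{equation}
The inequality is Lemma~\ref{lem:shares}. It is strict because $x\ne x^g$
gives a vertex $u$ and a label $i\ne g(u)$ with $x_u(i)>0$, and then
$u\in A_{i,t}$ for all $t<x_u(i)$.
\end{proof}

\section{\texorpdfstring{$\alpha$}{ALPHA}-EXPANSION AND (1,2)-STABLE
INSTANCES}\label{sec:exp}
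We now turn to local search. \citet{LSV18} prove the next theorem with
their rounding algorithm, and remark in a footnote that it also follows
from the local optimality argument of \citet{BVZ01}. We spell out that
route.

\begin{theorem}\label{thm:exp}
Let $g$ be the optimal labeling of a $(1,2,S)$-weakly-stable instance,
and let $f$ be the output of $\alpha$-expansion from any starting point.
Then $f$ agrees with $g$ on $S$. In particular, $f=g$ on a $(1,2)$-stable
instance.
\end{theorem}
\begin{proof}
Let $A_i=g^{-1}(i)$. For every label $i$,
\[
Q_{A_i}(f)\le Q_{A_i}(f^{A_i\to i})\le Q_{A_i}(g).
\]
The first inequality holds by \eqref{eq:local}, since no expansion
improves $f$. The second holds because $f^{A_i\to i}$ agrees with $g$ on
$A_i$, and $g$ cuts all of $\partial A_i$.

Now sum over $i$. An edge of $E_g$ meets two of the sets $A_i$, while
every other edge and every vertex meets exactly one. So
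$\sum_iQ_{A_i}$ is the objective $Q'$ of the $(1,2)$-perturbation that
doubles the weights on $E_g$. Thus $Q'(f)\le Q'(g)$, and weak stability
forces $f$ to agree with $g$ on $S$.
\end{proof}

\section{EXTENSIONS}\label{sec:ext}
Both theorems are now proved. Here we record two further uses of the
argument in Section~\ref{sec:lp}.

\paragraph{Expansion stability.}
Lemma~\ref{lem:shares} compares $g$ only with its own expansions. So
Theorem~\ref{thm:lp} holds, with the same proof, if $Q'(h)>Q'(g)$ is
assumed only for expansions $h\ne g$. This is the tightness theorem of
\citet{LRSV21} for \emph{$(2,1)$-expansion stable} instances.

\paragraph{Higher-order potentials.}
Let $E$ now consist of hyperedges $e\subseteq V$ with $2\le|e|\le r$. A
labeling cuts $e$, and pays $w(e)\ge0$, unless it is constant on $e$
\citep{KKT07}. Stability and $Q_A$ are defined as before. The relaxation
charges $w(e)d(e)$ for the hyperedge $e$, where
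\[
d(e)=1-\sum_{i\in L}\min_{u\in e}x_u(i),
\]
as in the treatment of hypergraph multiway cut by \citet{CE11}. For
$r=2$ this is \eqref{eq:lp}.

\begin{theorem}\label{thm:hyper}
If such an instance is $(r,1)$-stable with optimal labeling $g$, then
$x^g$ is the unique optimum of the relaxation.
\end{theorem}
\begin{proof}
Put $s_e(A)=|e\cap A|/|e|$, and redefine
\begin{align*}
p(u)&=c(u,g(u))+\sum_{e\in E_g:\,u\in e}\frac{w(e)}{|e|},\\
C_i(A)&=\sum_{u\in A}c(u,i)+\sum_{e\not\subseteq A}w(e)s_e(A).
\end{align*}
Multiply the weight of each hyperedge that meets $A$ by
$s_e(A)\in[1/r,1]$. Again $Q'_A(g)=p(A)$ and
$Q'_A(g^{A\to i})\le C_i(A)$, so the conclusion of
Lemma~\ref{lem:shares} holds. The coefficient of $w(e)$ in $C_i(A)$ is
$s_e(A)-\mathbf{1}[e\subseteq A]$, and
\[
\sum_i\int_0^1\bigl(s_e(A_{i,t})-\mathbf{1}[e\subseteq A_{i,t}]\bigr)\,dt
=d(e).
\]
Hence \eqref{eq:chain} holds unchanged for every $x\ne x^g$.
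\end{proof}

\section{CONCLUSION}
On a $(2,1)$-stable Potts model, splitting each cut edge between its
endpoints certifies that the MAP solution is optimal for the LP. Each
constraint on this certificate is the definition of stability for one
perturbation and one expansion move. It would be interesting to know
which other exactness results for stable instances have certificates this
explicit, and whether the factor $r$ in Theorem~\ref{thm:hyper} can be
lowered for $r\ge3$.

\begin{thebibliography}{99}\small

\bibitem[Angelidakis et~al.(2017)]{AMM17}
H.~Angelidakis, K.~Makarychev, and Y.~Makarychev.
Algorithms for stable and perturbation-resilient problems.
In \emph{STOC}, 2017.

\bibitem[Bilu and Linial(2012)]{BL12}
Y.~Bilu and N.~Linial.
Are stable instances easy?
\emph{Combinatorics, Probability and Computing}, 21(5), 2012.

\bibitem[Bondareva(1963)]{Bon63}
O.~N. Bondareva.
Some applications of linear programming methods to the theory of
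cooperative games (in Russian).
\emph{Problemy Kibernetiki}, 10, 1963.

\bibitem[Boykov et~al.(2001)]{BVZ01}
Y.~Boykov, O.~Veksler, and R.~Zabih.
Fast approximate energy minimization via graph cuts.
\emph{IEEE TPAMI}, 23(11), 2001.

\bibitem[Chekuri and Ene(2011)]{CE11}
C.~Chekuri and A.~Ene.
Submodular cost allocation problem and applications.
In \emph{ICALP}, 2011. arXiv:1105.2040.

\bibitem[Kleinberg and Tardos(2002)]{KT02}
J.~Kleinberg and \'E.~Tardos.
Approximation algorithms for classification problems with pairwise
relationships: Metric labeling and Markov random fields.
\emph{Journal of the ACM}, 49(5), 2002.

\bibitem[Kohli et~al.(2007)]{KKT07}
P.~Kohli, M.~P. Kumar, and P.~H.~S. Torr.
$P^3$ \& beyond: Solving energies with higher order cliques.
In \emph{CVPR}, 2007.

\bibitem[Komodakis and Tziritas(2007)]{KT07}
N.~Komodakis and G.~Tziritas.
Approximate labeling via graph cuts based on linear programming.
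\emph{IEEE TPAMI}, 29(8), 2007.

\bibitem[Lang et~al.(2018)]{LSV18}
H.~Lang, D.~Sontag, and A.~Vijayaraghavan.
Optimality of approximate inference algorithms on stable instances.
In \emph{AISTATS}, 2018. arXiv:1711.02195.

\bibitem[Lang et~al.(2019)]{LSV19}
H.~Lang, D.~Sontag, and A.~Vijayaraghavan.
Block stability for MAP inference.
In \emph{AISTATS}, 2019. arXiv:1810.05305.

\bibitem[Lang et~al.(2021a)]{LRSV21}
H.~Lang, A.~Reddy, D.~Sontag, and A.~Vijayaraghavan.
Beyond perturbation stability: LP recovery guarantees for MAP inference
on noisy stable instances.
In \emph{AISTATS}, 2021. arXiv:2103.00034.

\bibitem[Lang et~al.(2021b)]{LSV21}
H.~Lang, D.~Sontag, and A.~Vijayaraghavan.
Graph cuts always find a global optimum for Potts models (with a catch).
In \emph{ICML}, 2021. arXiv:2011.03639.

\bibitem[Lov\'asz(1983)]{Lov83}
L.~Lov\'asz.
Submodular functions and convexity.
In \emph{Mathematical Programming: The State of the Art}. Springer, 1983.

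\bibitem[Makarychev et~al.(2014)]{MMV14}
K.~Makarychev, Y.~Makarychev, and A.~Vijayaraghavan.
Bilu--Linial stable instances of Max Cut and Minimum Multiway Cut.
In \emph{SODA}, 2014. arXiv:1305.1681.

\bibitem[Shapley(1967)]{Sha67}
L.~S. Shapley.
On balanced sets and cores.
\emph{Naval Research Logistics Quarterly}, 14(4), 1967.

\end{thebibliography}
\end{document}
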